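\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\s}{\mathbf{s}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{Subsidization Competition: How Much Capacity\\ Makes Deregulation Safe at a Fixed Price?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma proposed to let Content Providers (CPs) subsidize their users' data charges on a neutral, congested access network. He argued that this raises welfare, measured as the CPs' gross profit, and that capacity expansion relieves the added congestion. We determine how far this conclusion holds at a fixed access price. Let $K$ bound the ratio between the subsidies that any two CPs need to offset the same rise in congestion. If subsidies are uncapped and capacity grows by a factor $r\in[1,K+1]$, every pure Nash equilibrium keeps at least a fraction $(r-e^{r-K-1})/K$ of the status quo welfare, and this bound is tight. Deregulation is therefore guaranteed not to lower welfare exactly when $r\ge K+1$. For exponential demand and throughput, the forms used in Ma's evaluations, we find a different exact bound with the same threshold. Capping subsidies removes the guarantee: for every $K>1$ and every $r$, any finite positive cap can lose almost all welfare. Finally, no continuous, strictly increasing, self-financing tariff for subsidies that is common to all CPs lowers the threshold.
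\end{abstract}

\section{Introduction}
Access Internet Service Providers (ISPs) pay for capacity, while much of the value of the traffic goes to Content Providers (CPs). To narrow this gap without prioritizing traffic, Ma \cite{Ma} proposed \emph{subsidization competition}. Each CP may pay a per-unit subsidy to its own users, up to a cap $q$ set by a regulator. Subsidies attract users, and those users congest the link that all CPs share.

Ma showed, under regularity conditions, that relaxing the cap at a fixed price raises the ISP's revenue. For welfare, which he measures by the CPs' gross profit, he gave a local criterion \cite[Corollary 2]{Ma} and a numerical example in which welfare rises with $q$. He concluded that regulators should encourage subsidization, and expected capacity expansion to relieve the CPs that lose throughput. This leaves three questions. How much welfare can deregulation lose? How much capacity prevents a loss? Is a moderate cap a cautious first step?

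We answer these questions in Ma's model, with his welfare measure and a fixed access price. The answers depend on one parameter. When congestion rises, each CP needs a certain subsidy to restore its former throughput. The \emph{spread} $K$ bounds the ratio between these subsidies across CPs. Section \ref{sec:model} gives the model, Section \ref{sec:free} studies uncapped subsidies, Section \ref{sec:reg} studies regulated ones, and Section \ref{sec:issues} discusses limitations. Our analytical results are as follows.
\begin{itemize}
\item For uncapped subsidies, we find the exact worst-case ratio of welfare at a pure equilibrium to status quo welfare, for every spread $K$ and capacity factor $r\ge1$ (Theorems \ref{thm:main} and \ref{thm:tight}). The guarantee needs no concavity or uniqueness assumption.
\item We find the exact ratio for exponential markets (Theorem \ref{thm:exp}), and extend the general guarantee for $r=1$ to no-regret play (Theorem \ref{thm:learn}).
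\item For every $K>1$, normalized welfare as a function of the cap can approximate any positive continuous curve on a bounded range (Theorem \ref{thm:cap}).
\item For each continuous, strictly increasing, self-financing tariff common to all CPs, we find the exact capacity factor that prevents a loss at pure equilibria (Theorem \ref{thm:tariff}).
\end{itemize}
These results have the following worst-case policy implications.
\begin{itemize}
\item Full deregulation is safe if and only if capacity grows by a factor of at least $K+1$ (Corollary \ref{cor:safe}). Even at $K=1$, capacity must double.
\item When $K>1$, a cap can be arbitrarily worse than both a ban and full deregulation, and lowering the price need not repair the loss (Corollary \ref{cor:cap}).
\item Among the tariffs above, Ma's dollar-for-dollar subsidy needs the least capacity.
\end{itemize}
Ma's theorems are conditional, and our results do not contradict them. We identify the strongest worst-case welfare guarantee, in terms of $K$ and $r$, that his mechanism supports.

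\section{Related Work}
\subsection{Sponsored Data}
Jullien and Sand-Zantman \cite{JS} studied sponsorship as a way for a network to screen content of different values, and compared regulatory regimes. Cho et al.\ \cite{CQB} identified when an ISP's choice of sponsors departs from the social optimum. Vyavahare et al.\ \cite{VMN} found that competing ISPs can still extract much of the CPs' surplus. These papers compare equilibria in particular market structures, and already show that sponsorship need not benefit everyone. We know of no earlier worst-case comparison between subsidization and a ban in Ma's model, with or without added capacity.

\subsection{Efficiency of Bandwidth Games and Auctions}
Johari and Tsitsiklis \cite{JT} showed that proportional bandwidth allocation achieves $3/4$ of the optimal welfare. Syrgkanis and Tardos \cite{ST} and de Keijzer et al.\ \cite{dK} used randomized deviations to prove $1-1/e$ guarantees for first-price and pay-as-bid auctions. Hartline et al.\ \cite{HHT} separated such arguments into value covering and revenue covering. The expression $(1-e^{-K})/K$, which is our bound at $r=1$, is known for auctions whose revenue covers threshold prices up to a factor $K$ \cite{HNS}.

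We borrow the integration of threshold prices from \cite{HHT} and the randomized deviation from \cite{ST,dK}. Ma's network does not rank bids, and a CP with unresponsive users cannot buy traffic. Our new step is to show that a covering property nevertheless holds relative to the status quo allocation (Lemma \ref{lem:buy}). We then obtain the exact dependence on capacity and construct matching markets.

\subsection{Capacity Augmentation}
Roughgarden and Tardos \cite{RT} proved that selfish routing costs no more than optimally routing twice the traffic. Their result suggests measuring inefficiency by the capacity that offsets it. We apply this idea to a change of policy, with the network before deregulation as the benchmark.

\section{Macroscopic Model and Status Quo}\label{sec:model}
\subsection{The System and the Subsidization Game}
We recall the model of \cite{Ma}. An ISP has capacity $\mu$ and charges a fixed per-unit price $p\ge0$. There are finitely many CPs. CP $i$ earns $v_i>0$ per unit of traffic and chooses a subsidy $s_i\ge0$. It then has $m_i(p-s_i)$ users, each with throughput $\lambda_i(\phi)$ at utilization $\phi$. The link carries total throughput $\Theta(\phi,\mu)$ at utilization $\phi$; this is the inverse of Ma's utilization function $\Phi$.

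\begin{assumption}\label{ass}
Each $m_i:\mathbb R\to[0,\infty)$ is continuously differentiable, nonincreasing and tends to $0$ at $+\infty$, with $m_i(p)>0$. Each $\lambda_i$ is differentiable and strictly decreases to $0$. The function $\Theta$ is differentiable, strictly increasing in both arguments for $\phi>0$, and $\Theta(0,\mu)=0$.
\end{assumption}

A profile $\s$ induces the unique utilization $\phi$ \cite[Lemma 1]{Ma} for which
\[
\sum_i\theta_i(\s)=\Theta(\phi,\mu),\qquad \theta_i(\s)=m_i(p-s_i)\lambda_i(\phi).
\]
Raising $s_i$ weakly raises $\phi$, the total throughput and $\theta_i$, and weakly lowers every other $\theta_j$ \cite[Lemma 3]{Ma}. We refer to this fact as \emph{monotonicity}. Utilities and welfare are
\[
U_i(\s)=(v_i-s_i)\theta_i(\s),\qquad W(\s)=\sum_i v_i\theta_i(\s).
\]
A policy $q\in[0,\infty]$ restricts subsidies to $s_i\le q$. Thus $q=0$ is a ban and $q=\infty$ is full deregulation. By \emph{equilibrium} we always mean a pure Nash equilibrium.

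\subsection{Spread and Capacity Expansion}
The \emph{status quo} has no subsidies and capacity $\mu_0$. We write $\phi_0$ for its utilization, $x_i>0$ for the throughput of CP $i$, and $W_0=\sum_i v_ix_i$ for its welfare. The game is played at a capacity $\mu\ge\mu_0$, with \emph{expansion factor}
\[
r=\Theta(\phi_0,\mu)/\Theta(\phi_0,\mu_0)\ge1 .
\]
If utilization depends only on throughput per unit of capacity, then $r=\mu/\mu_0$. Define $M_i(s)=m_i(p-s)/m_i(p)$ and $L_i(\phi)=\lambda_i(\phi)/\lambda_i(\phi_0)$, so that $\theta_i=x_iM_i(s_i)L_i(\phi)$.

\begin{definition}[Spread]
The \emph{compensating subsidy} of CP $i$ at utilization $\phi$ is
\[
c_i(\phi)=\min\{s\ge0: M_i(s)L_i(\phi)\ge1\},
\]
with $\min\emptyset=\infty$. A market has \emph{spread at most} $K$, where $1\le K<\infty$, if $c_i(\phi)\le Kc_j(\phi)$ for all $i,j$ and all $\phi>\phi_0$.
\end{definition}

CP $i$ keeps at least its status quo throughput exactly when $s_i\ge c_i(\phi)$. If all CPs have the same $M_i$ and $L_i$, the spread is $1$, however much their sizes and profitabilities differ.

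We call a market \emph{exponential} if $m_i(t)=a_ie^{-\alpha_it}$, $\lambda_i(\phi)=e^{-\beta_i\phi}$ and $\Theta=\mu\phi$, with $a_i,\alpha_i,\beta_i>0$. These are the forms in Ma's evaluations, with arbitrary sizes $a_i$. Here $c_i(\phi)=(\beta_i/\alpha_i)(\phi-\phi_0)$ for $\phi\ge\phi_0$, so the spread is the ratio of the largest $\beta_i/\alpha_i$ to the smallest. Ma's welfare example has $\alpha_i,\beta_i\in\{2,5\}$ and spread $6.25$.

\begin{definition}[Safety]
Under a given subsidy rule, a factor $r\ge1$ is \emph{safe for spread $K$} if $W\ge W_0$ at every equilibrium of every market with spread at most $K$ and expansion factor $r$.
\end{definition}

\section{Welfare under Full Deregulation}\label{sec:free}
Throughout this section, $q=\infty$.

\subsection{The Trade-off between Capacity and Welfare}
\begin{lemma}[Buy-Back]\label{lem:buy}
Let the spread be at most $K$. For any profile $\s$, write $y_j=\theta_j(\s)$ and $g_j=\max\{y_j-x_j,0\}$. For every CP $i$ and every $b\ge s_i$,
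\[
\theta_i(b,\s_{-i})\ \ge\ \min\Big\{x_i,\ y_i+\sum_{j\ne i:\,Ks_j\le b}g_j\Big\}.
\]
\end{lemma}

Lemma \ref{lem:buy} says that a CP that has lost traffic can recover it from the CPs that gained, by offering $K$ times their subsidies. If it declines to do so, those subsidies must be high, and so the new traffic must be valuable. Define
\[
\rho(K,r)=\begin{cases}\dfrac{r-e^{\,r-K-1}}{K}&\text{if }1\le r\le K+1,\\[2mm]1&\text{if }r\ge K+1.\end{cases}
\]

\begin{theorem}[Welfare Guarantee]\label{thm:main}
In a market with spread at most $K$ and expansion factor $r$, every equilibrium of the uncapped game satisfies $W\ge\rho(K,r)\,W_0$. The same holds with $r$ replaced by the realized traffic growth $\sum_i\theta_i/\sum_ix_i$.
\end{theorem}

\begin{theorem}[Tightness]\label{thm:tight}
For all $K\ge1$, $r\ge1$ and $\eps>0$, there is a market with $\Theta=\mu\phi$, spread $K$ and expansion factor $r$ whose uncapped game has an equilibrium with $W\le(\rho(K,r)+\eps)\,W_0$.
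\end{theorem}

The guarantee does not depend on the number of CPs, their sizes or their profitabilities. Without expansion it equals $(1-e^{-K})/K$. For fixed $r$ it tends to zero as $K$ grows, so no positive guarantee holds over all markets.

The threshold $K+1$ has a simple interpretation. Suppose that new traffic pays a subsidy $c$ and is worth little more than $c$. An incumbent with traffic $x$ may need to pay $Kc$ on \emph{all} its traffic to avoid a small decline. It therefore tolerates a loss of up to $Kcx$. The additional capacity carries traffic worth about $(r-1)cx$, which covers this loss when $r-1\ge K$.

\subsection{Exponential Markets}
The markets in Theorem \ref{thm:tight} use S-shaped demand. We next ask how much the guarantee improves for Ma's functional forms, where no question of equilibrium selection arises.

\begin{lemma}\label{lem:exp}
An exponential market has a unique equilibrium under every policy $q$. For $q=\infty$, a profile is the equilibrium if and only if, for every $i$,
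\begin{equation}\label{eq:foc}
v_i\le s_i+\frac1{\alpha_i}+\frac{\beta_i}{\alpha_i}\cdot\frac{\theta_i}{D_i},\qquad\text{where } D_i=\mu+\sum_{j\ne i}\beta_j\theta_j,
\end{equation}
with equality whenever $s_i>0$.
\end{lemma}

Condition \eqref{eq:foc} is the exponential case of the first-order condition in \cite[Theorem 3]{Ma}.

\begin{theorem}[Exponential Markets]\label{thm:exp}
Over exponential markets with spread at most $K$ and expansion factor $r$, the infimum of $W/W_0$ at the uncapped equilibrium is
\[
\rho_{\exp}(K,r)=\inf_{0<\eta<1}\Big\{\eta+\frac{r-\eta}{K}\,\min\Big(1,\ln\frac1\eta\Big)\Big\}.
\]
Markets with three CPs approach this value. Moreover, $\rho_{\exp}(K,1)=1/K$ for $K\ge4/3$.
\end{theorem}

At spread $1$ and without expansion, the guarantee improves from $1-1/e\approx0.63$ to about $0.80$. At the spread of Ma's example it is $0.16$. The capacity that eliminates the loss is the same as in the general model.

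\begin{corollary}[Safe Expansion]\label{cor:safe}
Under full deregulation, $r$ is safe for spread $K$ if and only if $r\ge K+1$. This remains true when only exponential markets with three CPs are considered.
\end{corollary}

\subsection{Off-Equilibrium Play}
Ma notes that his analysis may not capture play away from equilibrium. Part of our guarantee does. For a sequence of profiles $\s^1,\dots,\s^T$, the average regret of CP $i$ is
\[
\eps_i=\sup_{b\ge0}\frac1T\sum_{t=1}^T\big[U_i(b,\s^t_{-i})-U_i(\s^t)\big].
\]

\begin{theorem}[Learning]\label{thm:learn}
If the spread is at most $K$ and $r\ge1$, every sequence of profiles satisfies
\[
\frac1T\sum_{t=1}^TW(\s^t)\ \ge\ \frac{1-e^{-K}}K\,W_0-\sum_i\eps_i .
\]
\end{theorem}

Repeating an equilibrium gives zero regret, so Theorem \ref{thm:tight} shows that the constant is optimal for $r=1$.

\medskip\noindent\textbf{Regulatory Implications:}
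Higher ISP revenue does not by itself show that welfare has risen. A large enough increase does rule out a loss. At a fixed positive price, revenue is proportional to traffic. By Theorem \ref{thm:main}, equilibrium revenue growth by a factor $K+1$ certifies $W\ge W_0$, without any knowledge of the CPs' profits.

\section{Welfare under Regulated Subsidies}\label{sec:reg}
\subsection{Impact of a Cap}
The proof of Theorem \ref{thm:main} uses only two kinds of deviation: a zero subsidy, and $K$ times a rival's subsidy. When $K=1$, both are feasible under any cap, so the theorem holds for every $q$. When $K>1$, a cap can forbid the second deviation, and welfare can then behave arbitrarily.

\begin{theorem}[Arbitrary Welfare Curves]\label{thm:cap}
Let $K>1$, $r\ge1$, $0<Q<\infty$ and $\eps>0$. Let $\omega:[0,Q]\to(0,\infty)$ be continuous with $\omega(0)=1$. There is an exponential market with spread at most $K$ and expansion factor $r$ such that, under every cap $q\in[0,Q]$, the subsidy $q$ is dominant for every CP and the equilibrium welfare $W(q)$ satisfies
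\[
\big|W(q)/W_0-r\,\omega(q)\big|<\eps .
\]
\end{theorem}

The increase of welfare with $q$ in Ma's evaluation is therefore a feature of his parameters. With the same functional forms and a spread arbitrarily close to $1$, welfare can rise and fall any number of times.

\begin{corollary}[No Cap Is Safe]\label{cor:cap}
Let $K>1$, $r\ge1$, $0<q<\infty$ and $\eps>0$. There is an exponential market with spread at most $K$ and expansion factor $r$ in which the cap $q$ gives $W<\eps W_0$, both at price $p$ and at every lower nonnegative price. At price $p$, the same market has $W\ge W_0$ under a ban and $W\ge\rho_{\exp}(K,r)W_0$ under full deregulation.
\end{corollary}

\subsection{Impact of a Uniform Tariff}
Ma argues that all CPs should be offered subsidization on identical terms. A regulator could respect this principle and still make the cost of a subsidy nonlinear.

\begin{definition}[Uniform Tariff]\label{def:tariff}
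A \emph{uniform tariff} is a continuous, strictly increasing function $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$ and $f(s)\ge s$. A CP pays $f(s)$ per unit to lower its users' price by $s$, so $U_i=(v_i-f(s_i))\theta_i$.
\end{definition}

The condition $f(s)\ge s$ makes the scheme self-financing. Payments are transfers, so the definition of $W$ is unchanged.

\begin{theorem}[Optimality of Linear Subsidies]\label{thm:tariff}
Let $f$ be a uniform tariff, with no cap, and let $K_f=\sup_{s>0}f(Ks)/f(s)$, which may be infinite. Then $r$ is safe for spread $K$ if and only if $r\ge K_f+1$. Moreover, $K_f\ge K$, with equality for $f(s)=s$.
\end{theorem}

\noindent\textbf{Regulatory Implications:}
A congestion-sensitive CP protects its traffic by subsidizing more than its rivals. Caps and steeply progressive tariffs restrict this response. If subsidies are permitted through a uniform tariff, the uncapped linear one is safe at the smallest capacity.

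\section{Issues and Model Limitations}\label{sec:issues}
We use Ma's welfare measure, which counts neither user surplus directly nor the cost of capacity. We take the price and the expansion factor as given, and do not claim that an ISP would choose a safe expansion.

As in \cite{Ma}, a subsidy may exceed the price. The examples of Theorems \ref{thm:tight} and \ref{thm:exp} do not depend on this. Replacing $v_i$ by $av_i$ and $M_i(s)$ by $M_i(s/a)$, for small $a>0$, puts all values and equilibrium subsidies below any positive price. Also, if $q\ge\max_iv_i$, every capped equilibrium is an uncapped one, so Theorem \ref{thm:main} applies. The markets of Theorem \ref{thm:cap} have profitabilities above the cap.

Our bounds are worst-case, and the extremal markets have steep demand and throughput curves. Some markets have no finite spread, for example when only some CPs can offset a given level of congestion. Our guarantees say nothing about them. We do not prove that an equilibrium exists in every non-exponential market. Theorem \ref{thm:learn} does not need one, but we leave open whether the factor $K+1$ also prevents losses under no-regret play.

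\section{Conclusions}
At a fixed price, the spread and the capacity expansion determine the worst-case equilibrium welfare of uncapped subsidization competition. Welfare is guaranteed not to fall exactly when capacity grows by a factor of at least $K+1$, even for exponential markets. No uniform tariff lowers this threshold, and for $K>1$ a finite positive cap leaves no guarantee at all.

\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:buy}}]
Let $\phi'$ and $y'_j$ be the utilization and throughputs after the deviation. Suppose that $y_i'<x_i$, since otherwise we are done. Then $\phi'>\phi_0$, and $b<c_i(\phi')\le Kc_j(\phi')$ for every $j$. Any $j\ne i$ with $Ks_j\le b$ therefore has $s_j<c_j(\phi')$, and so $y_j'<x_j$. By monotonicity, $y_j'\le y_j$ for all $j\ne i$, and the total throughput does not fall. Hence
\[
y_i'-y_i\ \ge\ \sum_{j\ne i}(y_j-y_j')\ \ge\sum_{j\ne i:\,Ks_j\le b}g_j.\qedhere
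\]
\end{proof}

\paragraph{Common notation.}
Fix any profile $\s$, with utilization $\phi$ and with $y_j,g_j$ as in Lemma \ref{lem:buy}. Call $j$ a \emph{gainer} if $g_j>0$, and let $G=\sum_jg_j$. Let $\Lo=\{i:y_i<x_i\}$ be the set of \emph{losers}. For $i\in\Lo$, put $\eta_i=y_i/x_i\in(0,1)$ and $d_i=rx_i-y_i$. Then
\begin{equation}\label{eq:W}
W=\sum_{i\notin\Lo}v_ix_i+\sum_{i\in\Lo}v_ix_i\eta_i+\sum_jv_jg_j .
\end{equation}
If $\Lo$ is empty, then $W\ge W_0$. Otherwise $\phi>\phi_0$, so $\sum_jy_j\ge\Theta(\phi_0,\mu)=r\sum_jx_j$. In either case,
\begin{equation}\label{eq:G}
G=\sum_{i\in\Lo}(x_i-y_i)+\sum_j(y_j-x_j)\ \ge\ \sum_{i\in\Lo}d_i .
\end{equation}
Order the gainers by increasing subsidy, and assign them consecutive subintervals of $(0,G]$ of lengths $g_j$. Let $S(u)$ be the subsidy of the gainer whose interval contains $u$. Then $S$ is nondecreasing, and the gainers with subsidy at most $S(u)$ have total gain at least $u$. For a loser $i$ and a gainer $j$, we have $s_i<c_i(\phi)\le Kc_j(\phi)\le Ks_j$. Thus Lemma \ref{lem:buy} applies with $b=KS(u)$ and gives
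\begin{equation}\label{eq:buy}
\theta_i\big(KS(u),\s_{-i}\big)\ge y_i+u\qquad\text{for } i\in\Lo,\ 0<u\le x_i-y_i .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
For later use, we prove $W\ge\rho(K_f,r)W_0$ under any uniform tariff $f$ with $K_f<\infty$. The theorem is the case $f(s)=s$. Let $\s$ be an equilibrium and put $P(u)=f(S(u))$.

Take $i\in\Lo$ and $0<u\le x_i-y_i$. The deviation in \eqref{eq:buy} costs at most $K_fP(u)$ per unit, and $U_i(\s)\le v_iy_i$. Therefore
\[
v_iy_i\ge\big(v_i-K_fP(u)\big)(y_i+u),
\]
which is trivially true if the first factor on the right is negative. It follows that $P(u)\ge\frac{v_i}{K_f}\cdot\frac u{y_i+u}$. Since $P$ is nondecreasing, $P(u)\ge\frac{v_i}{K_f}(1-\eta_i)$ for $u\ge x_i-y_i$. Integrating over the two ranges gives
\begin{equation}\label{eq:int}
\int_0^{d_i}P(u)\,du\ \ge\ \frac{v_ix_i}{K_f}\Big[(1-\eta_i+\eta_i\ln\eta_i)+(r-1)(1-\eta_i)\Big].
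\end{equation}
A zero subsidy gives positive utility, so every gainer has $v_j\ge f(s_j)$. By \eqref{eq:G}, and because $P$ is nonnegative and nondecreasing,
\[
\sum_jv_jg_j\ \ge\ \int_0^GP(u)\,du\ \ge\ \sum_{i\in\Lo}\int_0^{d_i}P(u)\,du .
\]
Substituting this and \eqref{eq:int} into \eqref{eq:W} gives $W\ge\sum_{i\notin\Lo}v_ix_i+\sum_{i\in\Lo}v_ix_ih(\eta_i)$, where
\begin{equation}\label{eq:h}
h(\eta)=\eta+\frac{r(1-\eta)+\eta\ln\eta}{K_f}.
\end{equation}
We have $h'(\eta)=(K_f+1-r+\ln\eta)/K_f$. So $h$ is minimized on $(0,1]$ at $\eta=\min\{1,e^{r-K_f-1}\}$, where it equals $\rho(K_f,r)\le h(1)=1$. This proves the bound. The argument used $r$ only through $r\ge1$ and $\sum_jy_j\ge r\sum_jx_j$, and the realized traffic growth also satisfies both.
\end{proof}

The next lemma supplies the examples for Theorems \ref{thm:tight} and \ref{thm:tariff}. Small entrants take over part of the link, at subsidies just high enough that an incumbent declines to buy back its traffic.

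\begin{lemma}[Construction]\label{lem:con}
Fix $K,r\ge1$ and a uniform tariff $f$. Let $0<b_1<\dots<b_n$, $0<w_0<\dots<w_n=1$ and $V>f(b_n)$ satisfy
\begin{equation}\label{eq:deter}
\big(V-f(b_k)\big)w_k<Vw_0,\qquad k=1,\dots,n .
\end{equation}
Put $\sigma_k=b_k/K$, $\ell_k=w_k-w_{k-1}$ for $k<n$, and $\ell_n=r-w_{n-1}$. For every $\eps>0$, some market with $\Theta=\mu\phi$, spread $K$ and expansion factor $r$ has an equilibrium under $f$ with
\[
\frac W{W_0}\le w_0+\frac1V\sum_{k=1}^nf(\sigma_k)\ell_k+\eps .
\]
\end{lemma}

\begin{proof}
\emph{The market.} Fix $\delta>0$ and let $N\to\infty$. All asymptotic estimates are uniform over the strategies considered. CP $0$ is the incumbent, and CPs $1,\dots,n$ are entrants. For large $N$, we can choose continuously differentiable increasing bijections $M_i:\mathbb R\to(0,\infty)$ as follows.
\begin{itemize}
\item The incumbent has $x_0=1$ and $v_0=V>b_n$. We require $M_0(s)\le e^{Ns}$ for all $s$, with equality for $s\le b_n$, and $M_0(V)\le(1+1/N)e^{Nb_n}$.
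\item Entrant $k$ has $x_k=\ell_k/N$ and $v_k=f(\sigma_k)+\delta\ge\sigma_k+\delta$. We require $M_k(s)=e^{s/N}$ for $s\le\sigma_k$, $M_k(\sigma_k+1/N)=N-1$ and $M_k(v_k)=N$.
\end{itemize}
Write $c=N(\phi-1)$ and set
\[
m_i(t)=x_iM_i(p-t),\qquad\lambda_0(\phi)=\frac1{M_0(Kc)},\qquad\lambda_k(\phi)=\frac1{M_k(c)} .
\]
Let $\mu_0=\sum_ix_i=1+O(1/N)$ and $\mu=r\mu_0$. Assumption \ref{ass} holds and $\phi_0=1$. For $c>0$, the compensating subsidy is $Kc$ for the incumbent and $c$ for each entrant, so the spread is $K$. The total throughput is $\mu(1+c/N)$. Note also that $\sum_{j>k}\ell_j=r-w_k$ for $0\le k<n$.

\emph{The entrants.} Fix $s_0=0$. Restrict entrant $k$ to $[0,f^{-1}(v_k)]\subseteq[0,v_k]$, since larger subsidies give negative utility. We first bound $c$ on this box of profiles. If $c\ge0$, the entrants carry at most $\sum_k\ell_k=r-w_0$ of a total of at least $r$, so $1/M_0(Kc)\ge w_0$. If $c<0$, then $e^{-NKc}=\theta_0\le\mu$. Hence $|c|=O(1/N)$. In particular $c<\sigma_1$, and every entrant has $\lambda_k=e^{-c/N}$.

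We now use a potential function \cite{MS}. Let $(s_1,\dots,s_n)$ maximize the continuous function
\[
e^{-c/N}\prod_{k=1}^n\big(v_k-f(s_k)\big)M_k(s_k)
\]
on the box. The maximum is positive. With the other coordinates fixed at the maximizer, this function is a positive constant times $U_k$. Hence every entrant is playing a best response.

Let $y_i$ be the throughputs at this profile. Entrant $k$ could earn $\delta\ell_k-o(1)$ by choosing $\sigma_k+1/N$, whereas any subsidy up to $\sigma_k$ earns $O(1/N)$. So $s_k>\sigma_k$, its margin is below $\delta$, and $y_k\ge\ell_k-o(1)$. Also $y_k\le\ell_ke^{-c/N}$. Thus $y_k\to\ell_k$ and $y_0\to w_0$.

\emph{The incumbent.} Subsidies above $V$ give negative utility. Consider a deviation to $b\in(0,V]$, with outcome $c'\ge c$ and $y_0'\ge y_0$. There are two cases.

Suppose that $c'\le\sigma_1$. Then $1\le y_0'/y_0=M_0(b)e^{-NK(c'-c)}$, so $c'-c\le b$. The total throughput rises by $\mu(c'-c)/N$, and entrant $k$ loses $y_k(1-e^{-(c'-c)/N})\le y_k(c'-c)/N$. Hence $y_0'\le y_0+3rb/N$ for large $N$. The deviation earns at most
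\[
(V-b)(y_0+3rb/N)\le Vy_0-b\,(y_0-3rV/N)<Vy_0 .
\]

Otherwise, let $k$ be the largest index with $\sigma_k<c'$. Then
\[
e^{Nb}\ge M_0(b)=y_0'M_0(Kc')\ge y_0e^{Nb_k},
\]
so $b\ge b_k-O(1/N)$. If $k<n$, then $c'\le\sigma_{k+1}$. The total throughput is then $r+o(1)$, and each entrant $j>k$ still carries $y_je^{-(c'-c)/N}=\ell_j+o(1)$. So $y_0'\le w_k+o(1)$. If $k=n$, then $y_0'\le M_0(V)/M_0(b_n)\le w_n+1/N$. In both subcases the deviation earns at most $(V-f(b_k))w_k+o(1)$. By \eqref{eq:deter}, this is below $Vy_0$ for large $N$.

The profile is therefore an equilibrium. Finally, $W_0\to V$ and $W\to Vw_0+\sum_k(f(\sigma_k)+\delta)\ell_k$. Take $\delta$ small and then $N$ large.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:tight}}]
Fix $\eta\in(0,1)$. Apply Lemma \ref{lem:con} with $f(s)=s$, $V=1$, $n>1/\eta$ and
\[
w_k=\eta+\frac kn(1-\eta),\qquad b_k=1-\frac\eta{w_k}+\frac1n .
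\]
Then $b_n<1$ and \eqref{eq:deter} holds. As $n\to\infty$, the expression $w_0+\sum_k\sigma_k\ell_k$ tends to
\[
\eta+\frac1K\Big[\int_\eta^1\Big(1-\frac\eta w\Big)dw+(r-1)(1-\eta)\Big].
\]
This is $h(\eta)$ from \eqref{eq:h} with $K_f=K$, and its infimum over $(0,1)$ is $\rho(K,r)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:exp}}]
Every best response has $s_i<v_i$. On the feasible profiles with $s_i<v_i$ for all $i$, define
\[
\Psi(\s)=\sum_i\frac{\ln(v_i-s_i)+\alpha_is_i}{\beta_i}-\phi(\s).
\]
The difference $\beta_i^{-1}\ln U_i-\Psi$ does not depend on $s_i$, so the equilibria are the coordinatewise maximizers of $\Psi$. We have $\phi(\s)\le\varphi$ if and only if $\sum_ix_ie^{\alpha_is_i-\beta_i(\varphi-\phi_0)}\le\mu\varphi$. This condition is convex in $(\s,\varphi)$, so $\phi(\s)$ is convex. Thus $\Psi$ is differentiable and strictly concave on a bounded box, and it tends to $-\infty$ as any $s_i\to v_i$. It has a unique maximizer, which is its only coordinatewise maximizer.

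For $q=\infty$, the maximizer is characterized by $\partial\Psi/\partial s_i\le0$, with equality if $s_i>0$. Substituting $\partial\phi/\partial s_i=\alpha_i\theta_i/(D_i+\beta_i\theta_i)$ gives \eqref{eq:foc}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:exp}}]
\emph{Guarantee.} Letting $\eta\to1$ shows that $\rho_{\exp}\le1$, so we may assume $\Lo\ne\emptyset$. Put
\[
\gamma=\min_i\frac{\beta_i}{\alpha_i},\qquad c=\gamma(\phi-\phi_0)>0,\qquad A=\sum_j\alpha_jg_j>0 .
\]
Every gainer has $s_j>c$, so equality holds in \eqref{eq:foc} and $v_j\ge c+1/\alpha_j$. By the Cauchy--Schwarz inequality, $\sum_jg_j/\alpha_j\ge G^2/A$. With \eqref{eq:G}, this gives
\begin{equation}\label{eq:gain}
\sum_jv_jg_j\ \ge\ cG+\frac{G^2}A\ \ge\ \sum_{i\in\Lo}\Big(c+\frac{d_i}A\Big)d_i .
\end{equation}
For a loser $i$, let $z_i=\ln(1/\eta_i)$ and $\zeta_i=\min\{1,z_i\}$. Since $z_i=\beta_i(\phi-\phi_0)-\alpha_is_i$,
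\[
\zeta_i\Big(s_i+\frac1{\alpha_i}\Big)\le s_i+\frac{z_i}{\alpha_i}=\frac{\beta_i}{\alpha_i}(\phi-\phi_0)\le Kc .
\]
Moreover $D_i\ge\gamma A$, $\beta_i/\alpha_i\le K\gamma$ and $\zeta_iy_i\le y_i\ln(x_i/y_i)\le x_i-y_i\le d_i$. Multiplying \eqref{eq:foc} by $\zeta_i$ therefore gives $\zeta_iv_i\le K(c+d_i/A)$. By \eqref{eq:gain} and \eqref{eq:W},
\[
W\ge\sum_{i\notin\Lo}v_ix_i+\sum_{i\in\Lo}v_ix_i\Big(\eta_i+\frac{r-\eta_i}K\,\zeta_i\Big)\ge\rho_{\exp}(K,r)\,W_0 .
\]

\emph{Tightness.} Any positive numbers $x_i$ are the status quo throughputs of an exponential market with $\phi_0=1$: take $a_i=x_ie^{\alpha_ip+\beta_i}$ and $\mu_0=\sum_ix_i$. Fix $\eta\in(0,1)$, $z=\ln(1/\eta)$ and $s_1\in[0,K)$. For large $N$, take
\[
x_1=1,\quad\alpha_1=\frac z{K-s_1},\quad\beta_1=KN\alpha_1;\qquad x_j=\frac1N,\quad\alpha_j=N,\quad\beta_j=N^2\quad(j=2,3).
\]
The spread is $K$. Let $\mu=r\mu_0$ and
\[
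y=\frac{\mu(1+1/N)-\eta}2\ \longrightarrow\ \frac{r-\eta}2,\qquad s_2=s_3=1+\frac{\ln(Ny)}N\ \longrightarrow\ 1 .
\]
This profile induces $\phi=1+1/N$ and throughputs $(\eta,y,y)$. Define each $v_i$ by equality in \eqref{eq:foc}, so that the profile is the equilibrium. Since $D_2\ge\beta_3y$, we have $v_2=v_3\le s_2+2/N$. Also $v_1\ge s_1+(K-s_1)/z$ and $W_0\ge v_1$. Therefore
\[
\limsup_{N\to\infty}\frac W{W_0}\le\eta+\frac{r-\eta}{s_1+(K-s_1)/z}.
\]
Take $s_1=0$ if $z\le1$, and let $s_1\to K$ if $z>1$. This gives the expression defining $\rho_{\exp}$.

\emph{The case $r=1$.} For $\eta\le1/e$, the expression is $\eta+(1-\eta)/K\ge1/K$, and it tends to $1/K$ as $\eta\to0$. For $\eta=e^{-z}$ with $z\le1$, it is at least $1/K$ exactly when $K\ge(1-z)e^z+z$. The right side is largest when $ze^z=1$, where it equals $z+1/z-1=1.330\ldots<4/3$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:safe}}]
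Sufficiency is Theorem \ref{thm:main}. At $\eta=1$, the function $\eta+(r-\eta)\ln(1/\eta)/K$ has value $1$ and derivative $1-(r-1)/K$. If $r<K+1$, the derivative is positive, so $\rho_{\exp}(K,r)<1$. Theorem \ref{thm:exp} then gives a market with three CPs and $W<W_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:learn}}]
Fix any profile $\s$. For $0<w\le x_i$, let $\tau_i(w)=s_i$ if $w\le y_i$, and $\tau_i(w)=KS(w-y_i)$ otherwise. By \eqref{eq:buy} and monotonicity, $b\ge\tau_i(w)$ implies $\theta_i(b,\s_{-i})\ge w$. Hence $\theta_i(b,\s_{-i})\ge\int_0^{x_i}\mathbf 1\{\tau_i(w)\le b\}\,dw$. By \eqref{eq:G}, and because $S$ is nondecreasing,
\[
\sum_i\int_0^{x_i}\tau_i(w)\,dw\le\sum_is_i\min\{x_i,y_i\}+K\sum_js_jg_j\le K\sum_is_iy_i .
\]
Following \cite{ST,dK}, let $B_i$ have density $1/(K(v_i-b))$ on $[0,(1-e^{-K})v_i]$. Then
\[
\mathbb E\,U_i(B_i,\s_{-i})=\frac1K\int_0^{(1-e^{-K})v_i}\theta_i(b,\s_{-i})\,db\ \ge\ \frac1K\int_0^{x_i}\big[(1-e^{-K})v_i-\tau_i(w)\big]dw .
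\]
Sum over $i$ and use $\sum_is_iy_i=W(\s)-\sum_iU_i(\s)$ to obtain
\[
W(\s)+\sum_i\big[\mathbb E\,U_i(B_i,\s_{-i})-U_i(\s)\big]\ \ge\ \frac{1-e^{-K}}K\,W_0 .
\]
The law of $B_i$ does not depend on $\s$. After averaging over $\s^1,\dots,\s^T$, the $i$th bracket is therefore at most $\eps_i$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:cap}}]
Let $\pi(q)=e^q/(1+e^q)$. Choose a continuous $F:[0,1]\to(0,\infty)$ with $F(\pi(q))=\omega(q)$ on $[0,Q]$. We choose parameters $n$, $\beta$ and $V$, in that order. Take $\phi_0=\mu_0=1$, $\mu=r$ and CPs $j=0,\dots,n$ with
\[
x_j=2^{-n}\binom nj,\qquad\alpha_j=\frac n{K-1}+j,\qquad\beta_j=\beta,\qquad v_j=VF(j/n).
\]
The spread is $\alpha_n/\alpha_0=K$.

Suppose that all CPs choose $q$, and let $\phi(q)$ be the utilization. Then $\theta_j$ is proportional to $\binom nje^{jq}$, so the traffic shares are binomial with parameters $n$ and $\pi(q)$. The total throughput is $r\phi(q)$. Writing $F_n(u)=\sum_jF(j/n)\binom nju^j(1-u)^{n-j}$, we get
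\[
\frac{W(q)}{W_0}=r\,\phi(q)\,\frac{F_n(\pi(q))}{F_n(1/2)} .
\]
By Bernstein's theorem, $F_n\to F$ uniformly on $[0,1]$. Since $F(1/2)=1$, we can fix $n$ so that the last fraction is within $\eps/(2r)$ of $\omega(q)$ on $[0,Q]$.

The utilization solves $r\phi\,e^{\beta(\phi-1)}=\sum_jx_je^{\alpha_jq}$, and the right side lies in $[1,e^{\alpha_nQ}]$. Hence $-\ln r\le\beta(\phi(q)-1)\le\alpha_nQ$. So $\phi(q)\to1$ uniformly as $\beta\to\infty$, and we fix $\beta$ so that the claimed approximation holds. The ratio $W(q)/W_0$ does not depend on $V$.

Finally,
\begin{equation}\label{eq:dom}
\frac{\partial U_j}{\partial s_j}=\theta_j\Big[(v_j-s_j)\frac{\alpha_jD_j}{D_j+\beta\theta_j}-1\Big].
\end{equation}
The fraction is positive and continuous on the compact set $[0,Q]^{n+1}$, and does not depend on $V$. For large $V$, \eqref{eq:dom} is thus positive on this whole set. The subsidy $q$ is then strictly dominant under every cap $q\le Q$.
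\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:cap}}]
Use the market just constructed with $Q=q+p$, accuracy $\eps/2$, and a curve with $\omega=\eps/(2r)$ on $[q,Q]$. At price $p-d$ with $0\le d\le p$, subsidies $s_j\le q$ produce the same throughputs as subsidies $s_j+d$ at price $p$. The margins are at least as large, so \eqref{eq:dom} remains positive and every CP chooses $q$. Welfare is then $W(q+d)<\eps W_0$. Under a ban at price $p$, we have $\phi\le\phi_0$ and hence $W\ge W_0$. The uncapped bound is Theorem \ref{thm:exp}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:tariff}}]
If $r\ge K_f+1$, the proof of Theorem \ref{thm:main} gives $W\ge W_0$.

If $r<K_f+1$, choose $\sigma>0$ and $H$ with $(r-1)f(\sigma)<H<f(K\sigma)$. For $\eta<1$ close to $1$, apply Lemma \ref{lem:con} with $n=1$, $b_1=K\sigma$, $w_0=\eta$ and $V=H/(1-\eta)>f(b_1)$. Condition \eqref{eq:deter} reduces to $H<f(K\sigma)$. Up to an arbitrarily small error, the lemma gives an equilibrium with welfare ratio at most
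\[
\eta+(1-\eta)\frac{(r-\eta)f(\sigma)}H .
\]
This is below $1$ for $\eta$ close to $1$, so $r$ is not safe.

Finally, $K^t\le f(K^t)\le K_f^{\,t}f(1)$ for every positive integer $t$. Taking $t$th roots and letting $t\to\infty$ gives $K_f\ge K$.
\end{proof}

\end{document}
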